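\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kket}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle #1|}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{Distillation and Conference Key Agreement with Noisy Stabilizer
States: A Sharp Purity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a condition under which $N$ distant parties, each holding one
qubit of many independent copies of a state $\rho$, can distill a given
stabilizer state $\psi$. The noise is arbitrary and $\psi$ need not be a
CSS state. With perfect local operations and two-way classical
communication, it is enough that the fidelity $F$ satisfy
$F^2>\frac34\tr\rho^2$, that is, that $\rho$ lie within $30^\circ$ of
$\psi$ in the Hilbert--Schmidt inner product. The constant is optimal
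for every entangled stabilizer state. This is the case $q=2$ of a sharp
family of conditions on $F^q/\tr\rho^q$, which starts from the familiar
$F>1/2$ at $q=1$ and has no $N$-independent continuation to $q>2$. For
white noise, $F>2^{-N/2}$ suffices for every stabilizer state, and this
is the exact threshold for almost all graph states with even $N$. If
$\psi$ is entangled across every cut and $F^2\ge\frac56\tr\rho^2$, honest
parties obtain a conference key, secure against collective attacks, from
local Bell measurements on pairs of copies and classical post-processing
alone. The yields of our protocols are positive but can be very small.
\end{abstract}

\section{Introduction}

Multi-partite entanglement is the raw material of multi-party quantum
cryptography, and in practice it arrives mixed with noise. Entanglement
distillation \cite{BDSW} repairs it as long as the noise stays below a
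threshold, which is traditionally quoted as a fidelity $F$ with the
target state. For example, Chen and Lo \cite{CL} considered three
parties sharing a Werner-like Greenberger-Horne-Zeilinger (GHZ) state,
i.e., a GHZ state mixed with white noise. Their prepare-and-measure
protocols give a conference key when $F\ge0.3976$ and quantum sharing of
classical secrets \cite{HBB} when $F\ge0.5372$. They work with matrices
that are diagonal in the GHZ basis, and their main tool is a bit-flip
error detection step, the B step, taken from \cite{Murao}. They also
observe that their subroutines extend to Calderbank-Shor-Steane (CSS)
states, which are equivalent to two-colorable graph states.

A threshold below $1/2$ is possible only because the noise is spread
out. Errors concentrated on one qubit can disentangle that qubit at
$F=1/2$. The B step, for its part, relies on stabilizer generators of
pure X-type and Z-type. This suggests two questions. How spread out must
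the noise be for a state of low fidelity to be distillable? And does the
answer depend on the CSS structure, or on the number of parties? We show
that a single inequality between the fidelity and the purity serves all
stabilizer states, and that it is sharp for each entangled one.

For arbitrary noise, $F>1/2$ suffices for every graph state, because one
can measure all qubits off an edge and distill the remaining pair
\cite{HDB,KP}. For GHZ states, D\"ur, Cirac and Tarrach \cite{DCT} gave a
much stronger test, and with it the exact white-noise threshold
$3/(2^N+2)$. The white-noise thresholds of the recurrence protocols for
two-colorable graphs were studied numerically in \cite{ADB}. Kay and
Pachos \cite{KP} showed that $F>3/(2^N+2)$ is necessary for connected
graph states with white noise, and found that these protocols stall at
$2^{-N/2}$ on linear clusters. Kay \cite{Kay} obtained the value
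$2^{-N/2}$ for linear clusters of even length from a fixed-point
analysis. Protocols for states that are not CSS states were given in
\cite{KMBD,GKV}, and a numerical threshold $F\approx0.225$ for the
five-qubit ring is reported in \cite{KMBD}. To our knowledge, no earlier
criterion reaches exponentially small fidelities for all stabilizer
states.

Our tool is a step that turns two copies of any noisy graph state into a
GHZ-diagonal state, to which ordinary B steps apply. It is a coherent,
postselected form of Bell sampling, which Montanaro \cite{Mont} used to
learn stabilizer states. The ratio $F^2/\tr\rho^2$ is familiar from
virtual distillation \cite{virtual}, where expectation values in
$\rho^2/\tr\rho^2$ are estimated. Here it guarantees that actual copies
of the target can be produced by separated parties.

Throughout, each party holds one qubit of each of many independent
copies of $\rho$. Local operations and classical communication (LOCC)
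are perfect, and the classical channels are authenticated.

The paper proceeds as follows. In Section~II we prove that $\psi$ can be
distilled whenever $F^q>\tr\rho^q/(1+3^{1-q})$ for some $1\le q\le2$,
and that the constant is optimal for every entangled $\psi$. In
Section~III we treat white noise. We bound the threshold of every graph
state in terms of cut ranks and fractional matchings, and we determine it
for almost all graphs with even $N$. For the five-qubit ring we reach
$F>2^{-5/2}\approx0.177$. Sections~IV and V apply the results to
conference key agreement and to secret sharing.

\section{Distillation of stabilizer states}

Let $G$ be a simple graph on the set $V$ of the $N$ parties, and let
$\Gamma(v)$ be the set of neighbors of $v$. The graph state $\ket{G}$ is
the common $+1$ eigenvector of the operators
$K_v=X_v\prod_{w\in\Gamma(v)}Z_w$. Every stabilizer state is equivalent
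to a graph state under local Clifford unitaries \cite{VDD}, so we may take
$\psi=\ket{G}\bra{G}$. We write $F=\bra{G}\rho\ket{G}$. The state $\psi$
is entangled iff $G$ has an edge, and it is entangled across every cut
iff $G$ is connected. We identify subsets of $V$ with vectors in
$\mathbb{F}_2^V$.

A pure state \emph{can be distilled} from $\rho$ if, for some $R>0$, LOCC
turns $m$ copies of $\rho$ into $\lfloor Rm\rfloor$ copies of that state
with an error that vanishes as $m\to\infty$. We use two standard facts.
\begin{enumerate}
\item Einstein-Podolsky-Rosen (EPR) pairs can be distilled from any
two-qubit state whose EPR fidelity exceeds $1/2$ \cite{BDSW}. So two
parties can distill EPR pairs as soon as local filters on finitely many
copies leave them with such a state with nonzero probability.
\item EPR pairs on an edge allow any gate on that edge, by teleportation.
Since $\ket{G}$ is made from $\ket{+}^{\otimes N}$ by controlled-Z gates
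along the edges, it suffices to distill EPR pairs on every edge.
\end{enumerate}

\subsection{Diagonal states and B steps}

The real vectors $\ket{G_\mu}=Z^\mu\ket{G}$, $\mu\in\mathbb{F}_2^V$, form
an orthonormal basis, and $K_v\ket{G_\mu}=(-1)^{\mu_v}\ket{G_\mu}$. By
applying a random element of the stabilizer group, the parties turn
$\rho$ into
\begin{equation}
\bar\rho=\sum_\mu p_\mu\ket{G_\mu}\bra{G_\mu},\qquad
p_\mu=\bra{G_\mu}\rho\ket{G_\mu}.
\end{equation}
We have $p_0=F$ and $\bar\rho^{\,T}=\bar\rho$. By convexity,
\begin{equation}\label{convex}
\sum_\mu p_\mu^q\le\tr\rho^q\qquad(q\ge1).
\end{equation}

For a set $C$ of qubits, we label the computational basis by the subsets
$T\subseteq C$. A positive matrix $\omega$ is \emph{GHZ-diagonal} if its
entries are real, $\omega_{T,T'}=0$ unless $T'\in\{T,C\setminus T\}$, and
$\omega_{T,T}=\omega_{C\setminus T,C\setminus T}$. The following test is
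essentially that of \cite{DCT}. We include the short proof.

{\bf Claim~1}: Let $\omega$ be GHZ-diagonal and let $v,w\in C$ be
distinct. Suppose that $|\omega_{\emptyset,C}|>\omega_{T,T}$ for every $T$
that contains exactly one of $v,w$. Then $v$ and $w$ can distill EPR
pairs from $\omega$.

{\it Proof}: Take $n$ copies, with $n$ even. Each party applies the
filter $\ket{0}\bra{0\cdots0}+\ket{1}\bra{1\cdots1}$. This is a sequence
of B steps in which every measured parity is $0$, and it raises each
entry of $\omega$ to the power $n$. The parties other than $v,w$ then
project onto $\ket{+}$. The resulting two-qubit matrix $\tau$, once
normalized, has fidelity above $1/2$ with $(\ket{00}+\ket{11})/\sqrt2$ iff
\[
\tau_{00,11}+\tau_{11,00}>\tau_{01,01}+\tau_{10,10}.
\]
Up to a common positive factor, the left side is the sum of
$\omega_{T,C\setminus T}^n$ over the sets $T$ containing both or neither
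of $v,w$. This sum is at least $2\omega_{\emptyset,C}^n$. The right side
is the sum of $\omega_{T,T}^n$ over the remaining sets. For large $n$ the
left side is larger.~Q.E.D.

\subsection{From two noisy graph states to a GHZ-diagonal state}

For a matrix $M$, let $\kket{M}=\sum_{i,j}M_{ij}\ket{i}\ket{j}$. The
vectors $\kket{I},\kket{X},\kket{Y},\kket{Z}$, divided by $\sqrt2$, are
the four Bell states.

{\bf The Bell step at $v$:} Let $v$ have at least one neighbor, and put
$C=\{v\}\cup\Gamma(v)$. Let $\sigma_v=X$, and let $\sigma_u=Z$ for
$u\in\Gamma(v)$. The parties take two copies of $\bar\rho$. Each $u\in C$
applies to its two qubits the filter
\[
\tfrac{1}{\sqrt2}\big(\ket{0}\bbra{I}+\ket{1}\bbra{\sigma_u}\big).
\]
Each $u\notin C$ projects its two qubits onto $\kket{I}/\sqrt2$. We write
the unnormalized output, a matrix on $C$, as $2^{-N}\omega$.

Every subset of $C$ equals $s$ or $C\setminus s$ for a unique
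$s\subseteq\Gamma(v)$. For such $s$ define
\begin{equation}\label{ad}
a_s=\sum_\mu p_\mu p_{\mu+s},\qquad
d_s=\sum_\mu(-1)^{\mu_v}p_\mu p_{\mu+s}.
\end{equation}

{\bf Claim~2}: The matrix $\omega$ is GHZ-diagonal, with
$\omega_{s,s}=a_s$ and $\omega_{s,C\setminus s}=d_s$. Moreover, for
$s\ne0$,
\begin{align}
d_0-a_s={}&\sum_{\{\mu,\mu+s\}:\,\mu_v=0}(p_\mu-p_{\mu+s})^2\nonumber\\
&-\sum_{\{\mu,\mu+s\}:\,\mu_v=1}(p_\mu+p_{\mu+s})^2,\label{key}
\end{align}
where the sums run over unordered pairs. If (\ref{key}) is positive for
all nonempty $s\subseteq\Gamma(v)$, then $v$ can distill EPR pairs with
each of its neighbors.

{\it Proof}: Let $P_T=\prod_{u\in T}\sigma_u$, where $\sigma_u$ acts on
qubit $u$. Since $(A\otimes B)\kket{M}=\kket{AMB^T}$ and $\bar\rho$ is
symmetric,
\[
\omega_{T,T'}=\bbra{P_T}\bar\rho\otimes\bar\rho\kket{P_{T'}}
=\tr(P_T\,\bar\rho\,P_{T'}\,\bar\rho).
\]
Now $P_s=Z^s$ and $P_{C\setminus s}=Z^sK_v$. The operator $K_v$ commutes
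with $Z^s$ and is diagonal in the graph basis, while $Z^s$ shifts $\mu$ by
$s$. Hence the trace vanishes unless $T$ and $T'$ come from the same $s$.
In that case it equals $a_s$ if $T'=T$ and $d_s$ if $T'=C\setminus T$.

For (\ref{key}), note that $s_v=0$, so $\mu$ and $\mu+s$ carry the same
sign in $d_0$. The pair $\{\mu,\mu+s\}$ contributes
$(-1)^{\mu_v}(p_\mu^2+p_{\mu+s}^2)$ to $d_0$ and $2p_\mu p_{\mu+s}$ to
$a_s$. The last assertion follows from Claim~1, because
$\omega_{\emptyset,C}=d_0$ and every $T\ne\emptyset,C$ comes from some
$s\neq0$.~Q.E.D.

Equation (\ref{key}) explains the role of the purity. The errors that
flip $K_v$ are added in quadrature, however many of them there are.

\subsection{The purity threshold}

We can now prove our main result.

{\bf Claim~3}: Let $\psi$ be any stabilizer state and $\rho$ any state of
the same $N$ qubits. Suppose that for some $q\in[1,2]$,
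\begin{equation}\label{main}
F^q>\frac{\tr\rho^q}{1+3^{1-q}}.
\end{equation}
Then $\psi$ can be distilled from $\rho$. In particular, this holds if
$F^2>\frac34\tr\rho^2$.

{\it Proof}: By (\ref{convex}), condition (\ref{main}) implies
\begin{equation}\label{diag}
F>3^{1-1/q}\Big(\sum_{\mu\ne0}p_\mu^q\Big)^{1/q}.
\end{equation}
Fix a vertex $v$ and a nonempty $s\subseteq\Gamma(v)$. Let $b$ be the
vector of the numbers $p_\mu+p_{\mu+s}$, one for each pair with
$\mu_v=1$, and let $y=\sum_{\mu_v=1}p_\mu^q$. Keeping only the pair
$\{0,s\}$ in the first sum of (\ref{key}), we get
\[
d_0-a_s\ge(F-p_s)^2-\|b\|_2^2 .
\]
Since $q\le2$ and $(x+x')^q\le2^{q-1}(x^q+x'^q)$ for $x,x'\ge0$,
\[
\|b\|_2\le\|b\|_q\le2^{1-1/q}y^{1/q}.
\]
H\"older's inequality then gives
\[
p_s+\|b\|_2\le3^{1-1/q}(p_s^q+y)^{1/q}.
\]
The index $s$ is nonzero and does not occur in $y$, because $s_v=0$. So
the right side is less than $F$ by (\ref{diag}). Therefore $d_0>a_s$, and
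Claim~2 gives EPR pairs on every edge.~Q.E.D.

The case $q=1$ is the condition $F>1/2$. For $q=2$, the number
$F/\sqrt{\tr\rho^2}$ is the cosine of the Hilbert--Schmidt angle between
$\rho$ and $\psi$, so the condition says that this angle is below
$30^\circ$. If $\rho=\alpha\psi+(1-\alpha)\xi$ for an arbitrary state
$\xi$, then (\ref{diag}) holds with $q=2$ as soon as
\[
\alpha>(1-\alpha)\sqrt{3\tr\xi^2}.
\]
Thus noise that is spread evenly over any $k$ orthogonal states can be
tolerated down to a weight $\alpha$ of order $1/\sqrt{k}$. For GHZ
targets, Claim~3 also follows from \cite{DCT} and H\"older's inequality.
The new point is that the same constant works for every graph.

{\bf Claim~4}: For every entangled stabilizer state $\psi$ there is a
state $\rho_*$ that satisfies (\ref{main}) with equality for all $q$, and
that is separable across a cut across which $\psi$ is entangled. In
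particular, $\psi$ cannot be distilled from $\rho_*$.

{\it Proof}: Choose a vertex $v$ with a neighbor. Measure its qubit along
a uniformly random axis $X$, $Y$ or $Z$, and forget the axis and the
outcome. The result,
\[
\rho_*=\tfrac12\psi+\tfrac16(X_v\psi X_v+Y_v\psi Y_v+Z_v\psi Z_v),
\]
is separable between $v$ and the other parties. Its four terms are the
distinct basis states with $\mu=0$, $\Gamma(v)$, $C$ and $\{v\}$. Hence
$F=1/2$ and $\tr\rho_*^q=2^{-q}(1+3^{1-q})$. LOCC preserves separability,
so $\psi$ cannot be approached.~Q.E.D.

The constant $3/4$ does not improve at low fidelity either. The state
$\lambda\rho_*+(1-\lambda)I/2^N$ is separable across the same cut. Its
fidelity is at least $\lambda/2$ and its purity is
$\lambda^2/3+(1-\lambda^2)2^{-N}$. So its ratio $F^2/\tr\rho^2$ tends to
$3/4$ whenever $\lambda^22^N\to\infty$.

\section{Werner-like states}

We now specialize to white noise. With $D=2^N$ and $t\ge0$, let
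\begin{equation}
\rho_t=\frac{I+t\psi}{D+t},\qquad F=\frac{1+t}{D+t}.
\end{equation}
The value $t=\sqrt D$ corresponds to $F=2^{-N/2}$. Up to the common
factor $(D+t)^{-2}$, the numbers (\ref{ad}) are
\begin{equation}\label{white}
a_0=D+2t+t^2,\quad a_s=D+2t,\quad d_0=2t+t^2,
\end{equation}
for $s\neq0$. Thus $d_0>a_s$ iff $t^2>D$. By Claim~2, \emph{every
stabilizer state can be distilled from its Werner-like state when
$F>2^{-N/2}$}. We next sharpen this bound and compare it with a converse.

\subsection{Cut ranks and fractional matchings}

Let $A$ be the adjacency matrix of $G$. Across a cut $S|V\setminus S$, the
state $\psi$ is maximally entangled with Schmidt rank $2^k$, where $k$ is
the rank of the block $A[S,V\setminus S]$ over $\mathbb{F}_2$ \cite{HEB}.
Let $r$ be the largest such rank.

Let $\nu^*$ be the fractional matching number of $G$. By duality, it is
the minimum of $\sum_uy_u$ over all $y\ge0$ with $y_u+y_w\ge1$ on every
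edge. Clearly $\nu^*\le N/2$. The minimum is attained with all
$y_u\in\{0,\frac12,1\}$ \cite{NT}.

{\bf Claim~5}: Let $G$ have at least one edge.
\begin{enumerate}
\item[(a)] If $t\le2^r$, then $\rho_t$ is separable across a cut across
which $\psi$ is entangled, so $\psi$ cannot be distilled.
\item[(b)] If $t>2^{\nu^*}$, then $\psi$ can be distilled from $\rho_t$.
\end{enumerate}

{\it Proof}: (a) This is the usual comparison with an isotropic state.
Take a cut of rank $r$, and let $\Pi,\Pi'$ project onto the supports of
the two marginals of $\psi$. Then
\[
I+t\psi=(\Pi\otimes\Pi'+t\psi)+(I-\Pi\otimes\Pi').
\]
The second term is a sum of product projectors. The first is proportional
to an isotropic state of local dimension $2^r$ and fidelity
$(1+t)/(4^r+t)\le2^{-r}$. Such a state is separable \cite{HH}.

(b) Take an optimal $y$ with values in $\{0,\frac12,1\}$, and let
$V_0,V_{1/2},V_1$ be its level sets. Then $\nu^*=|V_1|+|V_{1/2}|/2$, and
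all neighbors of $V_0$ lie in $V_1$. Three operations preserve the form
$I+t\psi$.
\begin{itemize}
\item Projecting a vertex onto $\ket0$ deletes it and halves $t$.
\item Projecting an isolated vertex onto $\ket+$ deletes it and keeps $t$.
\item A controlled-Z gate on an edge deletes that edge and keeps $t$.
\end{itemize}
We distill EPR pairs on the edges in three stages, using fresh copies in
each.

\emph{Edges inside $V_{1/2}$.} Delete $V_1$, and then the vertices of
$V_0$, which have become isolated. This leaves a Werner-like state on
$V_{1/2}$ with parameter $t2^{-|V_1|}>2^{|V_{1/2}|/2}$. So (\ref{white})
and Claim~2 apply.

\emph{Edges from $u\in V_1$ to $V\setminus V_1$.} Use the EPR pairs
already obtained to delete the edges inside $V_{1/2}$. Then delete
$V_1\setminus\{u\}$ and the isolated vertices. This leaves a star with
center $u$ and parameter $t'=t2^{1-|V_1|}>2$. After Hadamard gates on the
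leaves, the matrix is GHZ-diagonal, with $\omega_{\emptyset,C}=t'/2$ and
$\omega_{T,T}=1$ for $T\ne\emptyset,C$. So Claim~1 applies.

\emph{Edges $uw$ inside $V_1$.} Use the EPR pairs of the first two stages
to delete every edge not inside $V_1$. Then delete $V_1\setminus\{u,w\}$
and the isolated vertices. This leaves a two-vertex star with parameter
$t2^{2-|V_1|}>4$, and Claim~1 applies again.

The gates are only approximate, but they can be made as accurate as we
wish at finite cost. Each stage ends with a fixed filter on finitely many
copies whose output has EPR fidelity strictly above $1/2$. By continuity
this survives sufficiently small gate errors.~Q.E.D.

For a star, $r=\nu^*=1$, and we recover the GHZ threshold of \cite{DCT}.
If some balanced cut is maximally entangled, then $r=\nu^*=N/2$ and the
threshold is exactly $F=2^{-N/2}$. An example that is not a CSS state is
the six-qubit absolutely maximally entangled state, whose threshold is
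therefore $F=1/8$.

{\bf Remark~1:} The range $q\le2$ in Claim~3 cannot be enlarged. Take a
linear cluster of even length. The block of $A$ between its odd and even
sites is triangular with unit diagonal, so $r=N/2$. At $t=\sqrt D$ the
target cannot be distilled, while
\[
\frac{\tr\rho_t^q}{F^q}=1+\frac{D-1}{(1+\sqrt D)^q}\longrightarrow1
\qquad(q>2).
\]
Thus for $q>2$ no condition $F^q>c\tr\rho^q$ with a constant $c<1$ is
sufficient for all $N$.

\subsection{The exact threshold of almost all graph states}

{\bf Claim~6}: Let $G$ be a uniformly random graph on $N$ vertices. With
probability $1-e^{-\Omega(\sqrt N)}$ we have $r=\lfloor N/2\rfloor$. For
even $N$, $\psi$ can then be distilled from $\rho_t$ iff $F>2^{-N/2}$.
For odd $N$, the threshold value of $t$ then lies between $2^{(N-1)/2}$
and $2^{N/2}$.

{\it Proof}: Adding a vertex cannot decrease $r$, so it is enough to treat
large even $N=2m$. Split $V$ into halves $L,R$ and put
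$k=\lfloor\sqrt m\rfloor-1$. Choose disjoint $k$-element sets
$U,W_1,\dots,W_k\subseteq L$ and a $k$-element set $W'\subseteq R$. Let
$L_j=(L\setminus W_j)\cup W'$. The matrix of the cut $L_j|V\setminus L_j$
is a uniformly random $m\times m$ matrix, which we write as
\[
B_j=\begin{pmatrix}H_j&P_j\\Q_j&M_j\end{pmatrix},\qquad H_j=A[U,W_j].
\]
For $i\ne j$ both $U$ and $W_j$ lie in $L_i$, so the entries of $H_j$ do
not occur in $B_i$. Condition on all entries of $A$ outside
$H_1,\dots,H_k$. The matrices $B_j$ are then independent.

A uniform $(m-k)\times m$ binary matrix has dependent rows with
probability below $2^{-k}$. Hence, except with probability $2k2^{-k}$, the
last $m-k$ rows of every $B_j$ are independent, and so are its last $m-k$
columns. Assume this.

The kernel $\mathcal K$ of $(Q_j\ M_j)$ has dimension $k$, and $B_j$ is
invertible iff $(H_j\ P_j)$ is injective on $\mathcal K$. Let
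$\mathcal K_0$ be the subspace of vectors of the form $(0,z)$ in
$\mathcal K$. The map is injective on $\mathcal K_0$ for every $H_j$,
because the last $m-k$ columns are independent. Extend a basis of
$\mathcal K_0$ to one of $\mathcal K$ by vectors $(x_i,z_i)$. The $x_i$
are linearly independent, so the images $H_jx_i+P_jz_i$ are independent
and uniform in $\mathbb{F}_2^k$. They complete the image of
$\mathcal K_0$ to a basis with probability at least
$\prod_{i\ge1}(1-2^{-i})>1/4$.

So the probability that no $B_j$ is invertible is at most
$2k2^{-k}+(3/4)^k$. The remaining assertions follow from Claim~5.~Q.E.D.

Almost none of these states is local Clifford equivalent to a CSS state.
Indeed, there are at most $2^{N+N^2/4}$ two-colorable graphs, each
equivalent to at most $24^N$ graphs, out of $2^{N(N-1)/2}$ in total.

\section{$N$-party conference key agreement with noisy stabilizer states}

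Let $G$ now be connected, with $N\ge2$. The parties are honest, and Eve
holds a purification of their copies of $\rho$ and hears all public
communication. In other words, we consider collective attacks. Under
condition (\ref{main}), the parties can distill a GHZ state and measure it
to get a conference key, but this takes coherent operations on many
copies.

Following the approach of \cite{GL,CL}, we now replace the coherent steps
by classical ones. The only quantum operation left is a Bell measurement
by each party on its qubits from two copies. The analysis of the
classical B steps is the usual one for two-way post-processing
\cite{GL,Chau,BA}.

{\bf Claim~7}: Let $G$ be connected. Local Bell measurements on pairs of
copies, followed by classical post-processing, give a conference key at a
positive rate against collective attacks in each of the following cases.
\begin{enumerate}
\item[(a)] $\rho$ is any state with $F^2\ge\frac56\tr\rho^2$.
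\item[(b)] $\rho=\rho_t$ with $t\ge\sqrt{\varphi D}+1$, where
$\varphi=(1+\sqrt5)/2$.
\end{enumerate}

{\it Proof}: It suffices to give the two ends $v,w$ of each edge a key
that is secret from Eve, using separate copies for separate edges. A
random string can then be relayed along a spanning tree with one-time
pads. Let $a$ be the largest $a_s$ over nonempty $s\subseteq\Gamma(v)$. We
first show that the condition
\begin{equation}\label{keycond}
d_0^2>a_0\,a
\end{equation}
is sufficient.

\emph{Protocol.} A Pauli operator applied before a Bell measurement only
permutes its outcomes. So the passage from $\rho$ to $\bar\rho$ can be
made afterwards, by a public random relabeling. Giving Eve a purification
of $\bar\rho$ can only help her.

Each $u\in C$ announces whether its outcome lies in $\{I,\sigma_u\}$, and
if so records the bit $0$ for $I$ and $1$ for $\sigma_u$. Each $u\notin C$
announces whether its outcome is $I$. A round is kept if all say yes. The
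kept rounds are grouped into blocks of even length $n$. A block is kept
if every $u\in C$ announces that its own $n$ bits are equal, and $x_u$
denotes their common value.

\emph{Key rate.} Both selections have a single Kraus operator. So the
bits $x_u$ are the outcomes of Z measurements on the state $\Omega$ with
entries proportional to $\omega_{T,T'}^n$, and Eve holds a purification of
$\Omega$. Since $|d_0|\le a_0$, condition (\ref{keycond}) gives $a<a_0$.
By Claim~2, as $n\to\infty$,
\begin{align*}
\delta&:=\Pr[x_v\ne x_w]=O\big((a/a_0)^n\big),\\
\gamma&:=\tr\big(\Omega X^{\otimes C}\big)
=\frac{\sum_sd_s^n}{\sum_sa_s^n}\ge(1-o(1))(d_0/a_0)^n .
\end{align*}
Had all parties of $C$ measured X, the others could have predicted the
outcome of $v$ with error probability $(1-\gamma)/2$. Let $h$ be the
binary entropy. The uncertainty relation $H(Z_v|E)+H(X_v|B)\ge1$ of
\cite{Berta}, with $B=C\setminus\{v\}$, and Pinsker's inequality give
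\[
H(x_v|E)\ge1-h\Big(\frac{1-\gamma}2\Big)\ge\frac{\gamma^2}{2\ln2}.
\]
One-way classical post-processing achieves the key rate
$H(x_v|E)-H(x_v|x_w)$ per kept block \cite{DW}. This is at least
$\gamma^2/(2\ln2)-h(\delta)$. As $h(\delta)=O(n(a/a_0)^n)$, it is positive
for large $n$ by (\ref{keycond}).

\emph{Case (a).} Rescale the $p_\mu$ so that $p_0=1$. Then
$\eta:=\sum_{\mu\ne0}p_\mu^2\le1/5$ by (\ref{convex}). Fix $s\ne0$ and
write $x=p_s$. We have $a_0=1+\eta$. Since $s_v=0$, we have
$d_0\ge1-\eta+2x^2$. The Cauchy--Schwarz inequality gives
$a_s\le2x+\eta-x^2$. Therefore
\begin{align*}
d_0^2-a_0a_s&\ge\big(\tfrac45+2x^2\big)^2
-\tfrac65\big(2x+\tfrac15-x^2\big)\\
&=\tfrac15(2-12x+22x^2)+4x^4>0 .
\end{align*}

\emph{Case (b).} By (\ref{white}), $a_0\le d_0+a$. So (\ref{keycond})
follows from $d_0>\varphi a$, because $\varphi^2=\varphi+1$. That
inequality reads $t\,(t-2\varphi+2)>\varphi D$, and it holds for
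$t\ge\sqrt{\varphi D}+1$.~Q.E.D.

No protocol at all gives a key across a cut across which the state is
separable \cite{CLL}. By Claims~5 and 6, case (b) is therefore within a
factor $\sqrt\varphi+o(1)$ of the optimal threshold in $t$, where
$\sqrt\varphi\approx1.27$, for almost all graphs with even $N$.

\section{Quantum sharing of classical secrets with noisy stabilizer states}

In this task one party, the dealer, needs random bits that equal the sum
of the bits of the other $N-1$ parties. The dealer's bits must be hidden
from Eve together with any $N-2$ of those parties. We assume that
everybody follows the protocol, and we again allow coherent operations on
many copies.

{\bf Claim~8}: Let $G$ be connected. Conference key agreement and secret
sharing are both possible at a positive rate under condition
(\ref{main}), and for $\rho_t$ with $t>2^{\nu^*}$. Both are impossible for
$\rho_*$, and for $\rho_t$ with $t\le2^r$.

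{\it Proof}: In the first two cases the parties distill EPR pairs along a
spanning tree, and hence GHZ states. These are nearly pure, so they are
nearly uncorrelated with everything else. Z measurements give a conference
key, and X measurements give the correlation needed for secret sharing
\cite{HBB}.

Conversely, either task gives the dealer a key with any one other party.
For secret sharing, the remaining parties publish their bits. In the last
two cases the state is separable across some cut, and a key across that
cut is impossible \cite{CLL}.~Q.E.D.

{\bf Remark~2:} In particular, the constant $3/4$ is optimal for both
cryptographic tasks. For almost all graphs with even $N$, the two tasks
and distillation have the same white-noise threshold $F=2^{-N/2}$.

\noindent{\bf Experimental Implementations.} The protocol of Claim~7 needs
only one two-qubit gate per site for each pair of copies, followed by
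single-qubit measurements. It is not, however, a single-copy protocol like
those of \cite{CL}. The Bell step succeeds with probability
$2^{1-N}\sum_sa_s\le2^{1-N}$, so our results concern thresholds, and the
yields are small for large $N$.

Several questions remain open. We have not determined the white-noise
threshold when $r<\nu^*$. For the five-qubit ring we only know that it lies
between $5/36$ and $2^{-5/2}$. We do not claim that the constants in
Claim~7 are optimal, and we have not treated coherent attacks, dishonest
parties or noisy gates. It would also be interesting to know how close
single-copy measurements can come to the purity threshold.

\end{document}
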